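# On the Stability of No-Regret Dynamics in Large Information Retrieval Games with Non-Concave Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning by strategic publishers is known to converge under proportional ranking with a concave activation function. This guarantee excludes softmax and sorted result lists, and we show that concavity can cost the users almost all of their welfare. We prove that large ecosystems are nearly stable without it. If the publishers' initial documents are slightly random, then under any Lipschitz activation function, all no-regret dynamics keep the corpus near a single profile. The time-averaged squared distance from that profile, *summed over all $n$ publishers*, is bounded in expectation independently of $n$, and this order is optimal. Under softmax, the same dynamics also give near-optimal users' welfare. For lists sorted by noisy relevance scores we obtain a characterization: large ecosystems are always stable if and only if attention is a convex function of position. The proofs rest on a general bound, with Poisson tails, on the number of nearly indifferent players. The bound also applies to atomic congestion games.

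## 1 Introduction

A ranking function decides what users see today, and it also decides what publishers will write tomorrow. Its designer therefore has two goals. The first is *relevance*: exposure should go to the documents that best match each query. The second is *stability*: publishers who keep optimizing against one another should eventually stop rewriting their documents.

Madmon et al. (2025) studied stability when publishers minimize regret. They considered rankings that split exposure in proportion to an *activation function* of each document's distance from the query. They proved that the induced games are socially concave exactly when the activation is concave, in which case average play converges to equilibrium. They left open what happens for other activations, and in particular for softmax.

The restriction is costly. A concave activation gives a perfect document at most twice the exposure of a document at half the maximal distance, so in a large corpus it cannot single out the good documents. On the other hand, softmax admits improvement cycles (Madmon et al., 2023) and, in a related model, games with no pure equilibrium (Hron et al., 2023). These facts suggest that a designer must choose between relevance and stability. We show that this conflict almost disappears when the publishers are numerous and heterogeneous.

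**Our contribution.** We measure instability by *churn*: the long-run average squared distance of the documents from a fixed profile, summed over the publishers, under the worst no-regret dynamics. Churn lies between $0$ and $n$. We take the initial documents to be random with bounded densities, and obtain four results.

1. Under every proportional ranking with a Lipschitz activation, expected churn is $O(1)$. The profiles actually played are on average $O(1/n^2)$-equilibria, whereas a publisher's average exposure is $1/n$ (Theorem 1). The order of the churn bound is optimal, and the randomness is necessary (Proposition 1).
2. Under sorted lists, expected churn is $O(1)$ if the attention curve has positive curvature, and $O(\sqrt n)$ if it is convex. For every non-convex curve it can be $\Omega(n)$ (Theorem 2).
3. The phenomenon extends beyond ranking (Theorem 3). In atomic congestion games with random private costs, all but $O(1)$ players use a fixed strategy in an average round (Corollary 1).
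4. There are ecosystems in which every order-preserving concave ranking gives equilibrium users' welfare near $0$, while softmax gives welfare near $1$ with bounded churn (Proposition 2).

### 1.1 Related work

Learning by content creators has been studied through better responses (Ben-Porat et al., 2019; Madmon et al., 2023; Reinman et al., 2026; Dekel et al., 2026) and through the welfare of no-regret play (Yao et al., 2023). Exact convergence of arbitrary no-regret learners is usually derived from social concavity (Even-Dar et al., 2009; Hart & Mas-Colell, 2015). Sandomirskiy & Wincelberg (2026) characterize games with a unique coarse correlated equilibrium. Our games can have many equilibria, and we bound how far apart they are.

For nonatomic games with a convex potential, Blum et al. (2006) and Koessler et al. (2021) show that no-regret *flows* approach equilibrium. The latter also treat limits of finite games. Such results do not control individual players, who may trade places forever. Kleinberg et al. (2009) obtain pure equilibria in generic atomic congestion games, for multiplicative-weights learners. Our bounds concern individual actions, hold for finite $n$, and allow arbitrary learners. Bayraktar & Zhang (2016) showed by integration by parts that convex rank rewards make a mean-field game monotone. We use a finite-population version of their calculation.

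Convexifying a large economy goes back to Starr (1969); see Liu et al. (2020) for aggregative games. These arguments use the Shapley–Folkman lemma to construct one approximate equilibrium, whereas we need to control every outcome of learning. Our random model comes from smoothed analysis (Spielman & Teng, 2004), and our key lemma is an equilibrium counterpart of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Its passage from a derivative bound to a determinant bound resembles the estimate of Minami (1996) for random operators.

## 2 Preliminaries

**Game theory.** There are $n$ players. Player $i$ has a compact action set $X_i\subseteq[0,1]^k$ and a continuous utility $u_i$, which extends by expectation to profiles $\sigma$ of independent mixed strategies. We write $|\cdot|$ for the Euclidean norm and $d(y,y')=|y-y'|^2/k$. The *Nash gap* of a profile $x$ is
$$\mathrm{Gap}(x)=\max_i\max_{y\in X_i}\big[u_i(y,x_{-i})-u_i(x)\big].$$

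**No-regret dynamics.** For a sequence of profiles $x^{(1)},x^{(2)},\dots$, put
$$\mathrm{Reg}_i^T=\max_{y\in X_i}\sum_{t\le T}\big[u_i(y,x^{(t)}_{-i})-u_i(x^{(t)})\big],\qquad \varepsilon_T=\frac1T\sum_i\mathrm{Reg}_i^T .$$
The sequence is a *no-regret dynamics* if $\limsup_T \mathrm{Reg}_i^T/T\le0$ for all $i$. Randomized algorithms achieve this for Lipschitz utilities without any concavity (Krichene et al., 2015; Suggala & Netrapalli, 2020).

**Definition 1.** The *churn* of a sequence around $\bar x\in[0,1]^{nk}$, and the churn of a game $G$, are
$$\mathrm{Ch}_T(\bar x)=\frac1T\sum_{t\le T}\sum_i d(x_i^{(t)},\bar x_i),\qquad \mathrm{Ch}(G)=\inf_{\bar x}\ \sup\ \limsup_{T\to\infty}\mathrm{Ch}_T(\bar x).$$
The supremum ranges over all no-regret dynamics.

Churn measures the documents that are published in each round. A publisher who alternates between two distant documents has a convergent time average, but she contributes a constant to churn.

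**Poisson bounds.** A random integer $M\ge0$ is *$\mu$-Poisson-bounded* if $\mathbb E\binom Mj\le\mu^j/j!$ for all $j\ge1$. In particular, $\mathbb EM\le\mu$ and $\Pr(M\ge j)\le\mu^j/j!$.

## 3 The model

We use the publishers' game of Madmon et al. (2025), with the distance $d$ above. Publisher $i$ chooses a document $x_i\in[0,1]^k$. She has an initial document $x_0^i\in[0,1]^k$ and an integrity parameter $\lambda_i>0$. Queries $q\in[0,1]^k$ follow a demand distribution $P^*$, and a ranking function assigns exposures $r_i(x;q)\ge0$ that sum to one. The utilities and the users' welfare are
$$u_i(x)=\mathbb E_q\, r_i(x;q)-\lambda_i\,d(x_i,x_0^i),\qquad \mathcal V(x)=1-\mathbb E_q\sum_i r_i(x;q)\,d(x_i,q).$$

Average exposure is $1/n$, so the two terms of the utility are comparable when $\lambda_i=\theta/n$ for a constant $\theta$. Our asymptotic statements refer to this regime. In it, utilities can have several peaks however large $n$ is.

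**Definition 2.** A *proportional ranking function* (PRF) has the form
$$r_i(x;q)=\frac{g(d(x_i,q))}{\sum_j g(d(x_j,q))},$$
where the activation $g:[0,1]\to(0,1]$ satisfies $g(0)=1$. The activation is *$\ell$-regular*, for $\ell>0$, if $\tau\mapsto g(\tau^2)$ is $\ell$-Lipschitz.

After rescaling, every positive, decreasing, twice differentiable activation on $[0,1]$ is regular. The softmax activation $g(t)=e^{-\beta t}$ is $\sqrt\beta$-regular.

**Definition 3.** An *attention curve* is a positive, strictly decreasing function $w\in C^3[0,1]$. The *sorted ranking* with curve $w$ and precision $\beta>0$ orders the documents by the scores $-\beta d(x_i,q)+\xi_i$, where the $\xi_i$ are independent standard logistic variables. A document with $j$ documents above it receives attention $w(j/n)/W_n$, where $W_n=\sum_{j=0}^{n-1}w(j/n)$. Its exposure is its expected attention.

**Definition 4.** The initial documents are *$\phi$-smooth* if their $nk$ coordinates are independent and each has density at most $\phi$.

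The coordinates need not be identically distributed. For instance, an adversary may confine each one to its own interval of length $1/\phi$. The uniform instances simulated by Madmon et al. (2025) have $\phi=1$. All other parameters are fixed before the initial documents are drawn, but the dynamics may depend on the draw in any way.

## 4 Main results

We begin with proportional ranking. Let $\Lambda=\sum_i\lambda_i$. If $P^*$ has finite support, let $p$ be its smallest atom; otherwise put $p=0$. Define
$$\omega=\min\Big\{\frac1{\min g},\ \frac{2(1+\Lambda)}{p}\Big\}.$$

**Theorem 1.** *Consider a PRF with an $\ell$-regular activation, any demand distribution, and $\phi$-smooth initial documents. Assume $n\ge\max\{8\omega,\ell^2\omega^2\}$, and put*
$$\eta=\frac{\ell^2\omega^2}{n^2},\qquad \mu=\frac52\,k\phi\,\eta\sum_i\frac1{\lambda_i}.$$
*There are a profile $\bar x$ and a $\mu$-Poisson-bounded integer $M$, both determined by the realized game, such that for every sequence of profiles and every $T$:*

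I. $\mathrm{Ch}_T(\bar x)\le M/2+\varepsilon_T/\eta$.

II. $\frac1T\sum_{t\le T}\mathrm{Gap}(x^{(t)})\le40\,\varepsilon_T+(20\ell^2M+12)\,\omega^2/n^2$.

III. *For softmax,* $\frac1T\sum_{t\le T}\mathcal V(x^{(t)})\ge1-\frac{\ln(2\omega)}{\beta}-20\,\varepsilon_T-10\,\eta M$.

*In particular, if $\lambda_i=\theta/n$, then $\mathbb E\,\mathrm{Ch}(G)\le\frac54k\phi\ell^2\omega^2/\theta$, which does not depend on $n$.*

For softmax with $s$ equally likely queries, this gives
$$\mathbb E\,\mathrm{Ch}(G)\le 5k\phi\beta s^2(1+\theta)^2/\theta .$$
The dependence on $\beta$ is linear. A designer can thus let $\beta\to\infty$ with $\beta=o(n)$. Churn per publisher then tends to $0$ and users' welfare tends to $1$, under all no-regret dynamics.

The proof is given in Appendices B.1 and B.2. It first builds an auxiliary mixed equilibrium in which each publisher is paid a small bonus for the variance of her document. A publisher who stays pure despite the bonus has a quadratic preference for her document over all others, and this preference substitutes for concavity. The integer $M$ counts the publishers for whom this may fail. Each of them is indifferent between two documents, so her mean document responds very steeply to her initial document. That response is also monotone and bounded, so it can be steep only on an event of small probability.

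For sorted lists the answer depends on the shape of attention.

**Theorem 2.** *Let $w$ be an attention curve. Consider its sorted rankings, with $\phi$-smooth initial documents and $\lambda_i=\theta/n$. The following are equivalent:*

I. *The curve $w$ is convex.*

II. *For all fixed $\beta,k,\phi,\theta$, we have $\mathbb E\,\mathrm{Ch}(G)=O(\sqrt n)$, uniformly over demands and $\phi$-smooth distributions.*

III. *The same holds with $o(n)$ in place of $O(\sqrt n)$.*

*Moreover, if $w''>0$ on $[0,1]$, then $\mathbb E\,\mathrm{Ch}(G)\le Ck\phi/\theta$, where $C$ depends only on $w$ and $\beta$. In that case, the long-run average Nash gap of the worst no-regret dynamics is $O(1/n^2)$ in expectation.*

Exponentially decaying attention is therefore stable. A smoothed cutoff, under which users read the top of the list almost evenly and then stop, can be unstable. The proof (Appendix B.4) exhibits the mechanism: publishers in a concave stretch of the curve can pool at a common relevance level that changes from round to round, and none of them incurs regret.

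The churn bound of Theorem 1 cannot be replaced by one that vanishes with $n$. Its dependence on $\phi$ is also optimal.

**Proposition 1.** *Let $g(t)=\max\{1-8\sqrt t,\,1/2\}$. There is $c>0$ such that for all $n\ge16$ and $2\le\phi\le n$, some $\phi$-smooth instance with $k=1$, a single query and $\theta\in[2,4]$ has $\mathbb E\,\mathrm{Ch}(G)\ge c\phi$.*

Taking $\phi=n$ shows that a large population without heterogeneity can have churn $\Omega(n)$.

**Beyond ranking.** The positive part of Theorem 2 follows from a result about general games. A *feature system* consists of the following objects.

- There are $L$-Lipschitz maps $a_i$ from $X_i$ to a separable Hilbert space $\mathcal H$, with $L>0$. A mixed profile $\sigma$ has mean features $b_i(\sigma)=\int a_i\,d\sigma_i$. We write $K\subseteq\mathcal H^n$ for the convex set of all vectors $b(\sigma)$.
- There are continuous maps $F:K\to\mathcal H^n$ and $\nu_i:X_i\to\mathbb R$.
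- There is a random vector $v=(v_1,\dots,v_n)$ in a box of $\mathbb R^{nk}$. Its coordinates are independent, and those of $v_i$ have density at most $\phi_i$.

For $b,b'\in K$ we abbreviate $\Delta b=b'-b$ and $\Delta F=F(b')-F(b)$.

**Theorem 3.** *Suppose that for some feature system and all $i$, $y$, $\sigma$,*
$$u_i(y,\sigma_{-i})=\langle F_i(b(\sigma)),a_i(y)\rangle+\nu_i(y)+v_i\cdot y .$$
*Suppose also that for some $\gamma>0$, all $b,b'\in K$ and all $i$,*
$$\|\Delta F_i\|^2/\gamma\le-\langle\Delta F,\Delta b\rangle+\gamma\|\Delta b\|^2. \tag{1}$$
*Put $\eta=k\gamma L^2$ and $\mu=7\eta\sum_i\phi_i$. There are $\bar x\in[0,1]^{nk}$ and a $\mu$-Poisson-bounded $M$, both determined by $v$, such that every sequence of profiles satisfies*
$$\mathrm{Ch}_T(\bar x)\le\frac M2+\frac{\varepsilon_T}\eta,\qquad \frac1T\sum_{t\le T}\mathrm{Gap}(x^{(t)})\le\varepsilon_T+\eta\Big(\frac M2+3\Big).$$

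Neither the action sets nor the functions $\nu_i$ need any convexity, and the bound does not involve the dimension of $\mathcal H$.

**Corollary 1.** *Consider an atomic congestion game with $k$ resources and arbitrary strategy sets $X_i\subseteq\{0,1\}^k$. A player $i$ who uses a resource $e$ with $n_e$ users pays $c_e(n_e/n)+\pi_{ie}$. Assume that $c_e\in C^2[0,1]$ and $c_e'>0$, and that the $\pi_{ie}\in[0,1]$ are independent with densities at most $\phi$. Then there is a pure profile $\hat x$, determined by the realized game, with*
$$\mathbb E\Big[\sup\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\#\{i:x_i^{(t)}\ne\hat x_i\}\Big]\le Ck^2\phi .$$
*The supremum is over all no-regret dynamics. The constant $C$ depends only on upper and lower bounds for $c_e'$ and an upper bound for $|c_e''|$.*

## 5 Comparison of ranking functions

Theorem 1 tolerates a bounded amount of churn, which concave activations avoid. We now show how much welfare concavity can cost, even outside the proportional family. Call a ranking *order-preserving* if $r_i$ is non-increasing in $d(x_i,q)$, and if $d(x_i,q)\le d(x_j,q)$ implies $r_i\ge r_j$. Call it *concave* if $r_i$ is concave in $x_i$. Letting $\lambda_i\to0$ shows that every ranking that always induces concave games is concave.

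**Proposition 2.** *Fix $\delta\in(0,1/6)$. Let $k=1$, let $0$ be the only query, let $\lambda_i=1/(n\delta^2)$, and draw the initial documents independently and uniformly from $[1-2\delta,1-\delta]$.*

I. *Under any order-preserving concave ranking, every pure Nash equilibrium has $\mathcal V\le6\delta$. Under a PRF with a concave, decreasing, twice differentiable activation, every no-regret dynamics has long-run average welfare at most $6\delta$.*

II. *Under softmax with $\beta=\delta^{-1}\ln(8/\delta^2)$ and $n$ large enough, every no-regret dynamics has long-run average welfare at least $1-2\delta$, and $\mathbb E\,\mathrm{Ch}(G)\le20\beta/\delta^3$.*

In these ecosystems, accepting a bounded amount of churn moves users' welfare across nearly its whole range.

## 6 Discussion

Concavity secures convergence in every instance, including instances where many publishers are almost exactly indifferent between distant documents. When publishers are heterogeneous, only a bounded number of them are expected to be in that position. Their movement cannot destabilize the others, whichever no-regret algorithms are in use. A designer of a large system can therefore choose a proportional ranking mainly for its relevance. With sorted lists, stability depends instead on the convexity of attention, a quantity that platforms can measure and can influence through page layout.

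## Appendix A: Limitations

Our bounds are informative only when $n$ is large relative to the other parameters, including the dimension $k$. They concern averages of per-round quantities. This is unavoidable for arbitrary no-regret dynamics, since any $o(T)$ rounds can be altered freely. We use the squared Euclidean cost, which turns a random initial document into a random linear term.

The constants can be exponential in $\beta$ for sorted lists, and for softmax when the demand has infinite support. Theorem 2 assumes noisy scores and attention that is spread over a constant fraction of the list. It does not cover a fixed number of slots, and we do not know whether its $O(\sqrt n)$ bound is tight. Finally, our lower bounds exhibit particular no-regret sequences. They do not show that a given algorithm produces them.

## Appendix B: Proofs

### B.1 Few players are marginal

Fix a feature system and $\kappa>0$. For a mixed profile $\sigma$, put $b=b(\sigma)$ and
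$$m_i=\int y\,d\sigma_i,\qquad \mathrm{Var}_i=\int|y-m_i|^2d\sigma_i\le k/4 .$$
For a point $v$ of the box, define
$$f_i(y)=\langle F_i(b),a_i(y)\rangle+\nu_i(y)+v_i\cdot y,\qquad h_i(y)=f_i(y)+\kappa|y-m_i|^2,\qquad \bar h_i=\max_{X_i}h_i .$$

Call $\sigma$ an *anchor* at $v$ if each $\sigma_i$ is supported on $\arg\max h_i$. The function $h_i(y)$ is jointly continuous in $y$ and $\sigma$, with the weak topology on $\sigma$. Anchors therefore exist by the Kakutani–Fan–Glicksberg theorem.

Call player $i$ *marginal* if $h_i$ has more than one maximizer, and let $M$ be the number of marginal players. The other players are pure in the anchor, so
$$\sum_i\mathrm{Var}_i\le kM/4. \tag{2}$$

**Lemma 1.** *Suppose that for some $\gamma>0$, any two anchors, at any two points of the box, satisfy*
$$\|\Delta F_i\|^2\le-\gamma\langle\Delta F,\Delta b\rangle\quad\text{for all }i. \tag{3}$$
*Then $m$ and the functions $h_i$ depend only on $v$. With $C_0=\gamma L^2+2\kappa$, every set $S$ of players satisfies*
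$$\Pr(\text{all players in $S$ are marginal})\le\prod_{i\in S}C_0k\phi_i .$$
*Hence $M$ is $\mu$-Poisson-bounded with $\mu=C_0k\sum_i\phi_i$.*

*Proof.* **Step 1: comparing anchors.** Let $\sigma,\sigma'$ be anchors at $v,v'$. Optimality gives $\int h_i\,d(\sigma_i-\sigma_i')\ge0$ and $\int h_i'\,d(\sigma_i'-\sigma_i)\ge0$. Up to a constant,
$$h_i'(y)-h_i(y)=\langle\Delta F_i,a_i(y)\rangle+(\Delta v_i-2\kappa\Delta m_i)\cdot y .$$
Add the two inequalities, sum over the players, and apply (3). For every $i$,
$$\Delta v\cdot\Delta m\ \ge\ 2\kappa|\Delta m|^2-\langle\Delta F,\Delta b\rangle\ \ge\ 2\kappa|\Delta m|^2+\|\Delta F_i\|^2/\gamma. \tag{4}$$
Thus $m$ and each $F_i(b)$ are single-valued Lipschitz functions of $v$. So are $h_i(y)$, uniformly in $y$, and $\bar h_i$. Marginality is a measurable event, because for each $c>0$ the set of $v$ with $\operatorname{diam}\arg\max h_i\ge c$ is closed.

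By Rademacher's theorem, which also holds for Hilbert-valued maps, the functions $m$, $F_i$ and $\bar h_i$ are differentiable at almost every $v$. Fix such an interior point. Let $J$ be the Jacobian of $m$ and let $Q=(J+J^\top)/2$. Dots denote derivatives in a direction $\dot v$. From (4),
$$\dot v^\top Q\dot v\ge2\kappa|\dot m|^2+\|\dot F_i\|^2/\gamma. \tag{5}$$
In particular, $Q$ is positive semidefinite.

**Step 2: a marginal player responds steeply.** Let $y\ne y'$ both maximize $h_i$, and put $e_i=(y-y')/|y-y'|$. As functions of $v$, both $\bar h_i-h_i(y)$ and $\bar h_i-h_i(y')$ are non-negative. They vanish at our point, so their derivatives vanish too. Subtracting these derivatives gives, for every $\dot v$,
$$\langle\dot F_i,a_i(y)-a_i(y')\rangle+(\dot v_i-2\kappa\dot m_i)\cdot(y-y')=0 .$$
Hence $|\dot v_i\cdot e_i|\le L\|\dot F_i\|+2\kappa|\dot m_i|$. By Cauchy–Schwarz and (5),
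$$(\dot v_i\cdot e_i)^2\le C_0\,\dot v^\top Q\dot v. \tag{6}$$

**Step 3: several marginal players force a large minor.** Suppose that all players in $S$ are marginal. View $e_i$ as a vector in block $i$ of $\mathbb R^{nk}$, and let $\Gamma=(e_i^\top Qe_j)_{i,j\in S}$. By (6), $t_i^2\le C_0\,t^\top\Gamma t$ for all $t\in\mathbb R^S$, so $\Gamma$ is positive definite. Taking $t$ to be column $i$ of $\Gamma^{-1}$ gives $(\Gamma^{-1})_{ii}\le C_0$. Hadamard's inequality for $\Gamma^{-1}$ now gives $\det\Gamma\ge C_0^{-|S|}$.

Let $\tau$ range over the $k^{|S|}$ ways of choosing one coordinate $\tau(i)$ from each block $i\in S$. Write $Q_\tau$ and $J_\tau$ for the corresponding principal submatrices, and $\mathbf 1_c$ for the basis vector of coordinate $c$. By multilinearity,
$$\bigwedge_{i\in S}Q^{1/2}e_i=\sum_\tau\Big(\prod_{i\in S}e_{i,\tau(i)}\Big)\bigwedge_{i\in S}Q^{1/2}\mathbf 1_{\tau(i)} .$$
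The squared norms of these exterior products are $\det\Gamma$ and $\det Q_\tau$, and the squared coefficients sum to one. The triangle and Cauchy–Schwarz inequalities give $\det\Gamma\le\sum_\tau\det Q_\tau$.

If the symmetric part of a real matrix is positive semidefinite, then the determinant of the matrix is at least that of its symmetric part (the Ostrowski–Taussky inequality). So $\det J_\tau\ge\det Q_\tau\ge0$, and almost everywhere
$$\mathbb 1\{\text{all players in $S$ are marginal}\}\le C_0^{|S|}\sum_\tau\det J_\tau. \tag{7}$$

**Step 4: the minors are small on average.** Fix $\tau$ and the coordinates of $v$ outside $\tau$. The map $\Theta:v_\tau\mapsto m_\tau$ is Lipschitz and takes values in $[0,1]^{S}$. By (4), $\Delta v_\tau\cdot\Delta\Theta\ge2\kappa|\Delta\Theta|^2$.

The fibers of $\Theta$ are convex. Indeed, suppose that $\Theta(z)=\Theta(z')$ and that $z''$ lies strictly between $z$ and $z'$. Put $\zeta=\Theta(z'')-\Theta(z)$. If $\zeta\neq0$, the last inequality gives $(z'-z)\cdot\zeta>0$ for the pair $(z,z'')$ and $(z'-z)\cdot\zeta<0$ for the pair $(z',z'')$, a contradiction.

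Consequently $\Theta$ is injective on the set where its derivative is nonsingular. The area formula gives $\int\det J_\tau\,dv_\tau\le1$. By independence and Fubini's theorem, $\mathbb E\det J_\tau\le\prod_{i\in S}\phi_i$. Taking expectations in (7) proves the probability bound. Summing it over all $S$ of size $j$ gives $\mathbb E\binom Mj\le\mu^j/j!$. ∎

In a publishers' game, $-\lambda_id(y,x_0^i)$ equals $\nu_i(y)+v_i\cdot y$ up to a constant, where
$$\nu_i(y)=-\frac{\lambda_i|y|^2}{k},\qquad v_i=\frac{2\lambda_i}{k}x_0^i,\qquad \phi_i=\frac{k\phi}{2\lambda_i}. \tag{8}$$
Such constants affect neither anchors nor regrets, so we ignore them.

### B.2 Proof of Theorem 1

Take $\mathcal H=L^2(P^*)$, and give every player the feature map $a(y)(q)=g(d(y,q))$. For each $q$, this is Lipschitz in $y$ with constant $L=\ell/\sqrt k$. Pointwise in $q$, define
$$B=\sum_jb_j,\qquad F_i(b)=\frac{B-b_i}{B^2}.$$
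Use (8) and $\kappa=\eta/k$, so that $f_i(y)=\langle F_i(b),a(y)\rangle-\lambda_id(y,x_0^i)$. Put $z=n/\omega\ge8$, and note that $\kappa=L^2/z^2$.

**Step 1: every anchor has $B\ge z$.** This is immediate if $\omega=1/\min g$. Otherwise, let $q_0$ be an atom of $P^*$. The inequality $h_i(q_0)\le\int h_i\,d\sigma_i$ implies
$$\langle F_i,a(q_0)\rangle-\lambda_i\le\langle F_i,b_i\rangle+\eta/4 .$$
We have $\sum_iF_i=(n-1)/B$, $\sum_iF_ib_i\le1$, $a(q_0)(q_0)=1$ and $n\eta\le1$. Summing over $i$ therefore gives $(n-1)p/B(q_0)\le\frac54(1+\Lambda)$. Since $n\ge8$, it follows that $B(q_0)\ge\frac7{10}\,np/(1+\Lambda)\ge z$.

**Step 2: condition (3) holds with $\gamma=3/z^2$.** On the segment between the mean features of two anchors we still have $B\ge z$. Fix $q$ and a point of the segment. Write $\Delta_i=\Delta b_i$, $D=\sum_i\Delta_i$ and $\pi_i=b_i/B$. Differentiating along the segment gives
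$$\dot F_i=-\frac{(\Delta_i-\pi_iD)+(1-\pi_i)D}{B^2},\qquad -\sum_j\dot F_j\Delta_j=\frac{|\Delta-\pi D|^2+(1-|\pi|^2)D^2}{B^2}.$$
Here $|\pi|^2\le\max_j\pi_j\le1/B\le1/2$. By Cauchy–Schwarz,
$$\dot F_i^2\le\frac{3}{B^4}\Big[(\Delta_i-\pi_iD)^2+\frac{D^2}2\Big]\le-\frac3{z^2}\sum_j\dot F_j\Delta_j .$$
Integrate along the segment, apply Jensen's inequality, and integrate over $q$. This proves (3). Lemma 1 applies with $C_0=5\eta/k$, which gives the stated value of $\mu$. Fix an anchor $\sigma$ of the realized game and put $\bar x=m$.

**Step 3: regret against the anchor.** Fix a profile $x$ and a query $q$. Let $\alpha_i=a(x_i)(q)$ and $A=\sum_i\alpha_i$. Let $Y_i=a(y_i)(q)$ with $y_i\sim\sigma_i$, so that $\mathbb EY_i=b_i$. Define
$$\rho=\frac1{B^2}\sum_i\mathbb E\big[Y_i(A-\alpha_i+Y_i)\big]>0,\qquad \psi=\frac{(1-\rho)^2}{\rho},\qquad \Psi(x)=\mathbb E_q\,\psi .$$
Since $\sum_i\mathbb EY_i=B$, Cauchy–Schwarz gives
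$$\sum_i\mathbb E\frac{Y_i}{A-\alpha_i+Y_i}-1\ \ge\ \frac1\rho-1=(1-\rho)+\psi .$$
The left side equals $\sum_i[r_i(\sigma_i,x_{-i};q)-r_i(x;q)]$. Expanding $\rho$ gives
$$1-\rho=\sum_iF_i(b)(b_i-\alpha_i)-\sum_i\frac{\operatorname{Var}(Y_i)}{B^2}.$$
Also $\operatorname{Var}(Y_i)/B^2\le L^2\mathrm{Var}_i/z^2=\kappa\mathrm{Var}_i$. Integrating over $q$ and including the costs, we obtain
$$\sum_i\big[u_i(\sigma_i,x_{-i})-u_i(x)\big]\ge\sum_i\Big[\int f_i\,d\sigma_i-f_i(x_i)-\kappa\mathrm{Var}_i\Big]+\Psi(x).$$

Because $\sigma$ is an anchor, $\int f_i\,d\sigma_i=\bar h_i-\kappa\mathrm{Var}_i$. Put $s_i(y)=\bar h_i-f_i(y)$, so that $s_i(y)\ge\eta\,d(y,m_i)$. Regret against $\sigma_i$ is at most $\mathrm{Reg}_i^T$. Averaging over the rounds and using (2) therefore gives
$$\frac1T\sum_{t\le T}\Big[\sum_is_i(x_i^{(t)})+\Psi(x^{(t)})\Big]\le\varepsilon_T+\frac{\eta M}2. \tag{9}$$
Part I follows.

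**Step 4: Nash gap and welfare.** Since $|Y_i-\alpha_i|\le1$, we have $|\rho-A/B|\le1/B$. Call $q$ *good* if $|1-\rho|\le1/4$. Every other query has $\psi\ge1/20$.

Fix a player $i$ and a document $y$. Put $\alpha=a(y)(q)$ and $A'=A-\alpha_i+\alpha$. For a good query, $|A'/B-1|\le|1-\rho|+2/B\le1/2$. Hence
$$\Big|\frac\alpha{A'}-\frac\alpha B\Big|\le\frac2B\Big(|1-\rho|+\frac2B\Big)\le(1-\rho)^2+\frac5{B^2}\le\frac54\psi+\frac5{B^2}.$$
For any other query the left side is at most $1\le20\psi$. In both cases $|\alpha/B-\alpha F_i(b)|\le1/B^2$. It follows that
$$|u_i(y,x_{-i})-f_i(y)|\le20\Psi(x)+6/z^2 .$$
Since $f_i(y)-f_i(x_i)\le s_i(x_i)$, we get $\mathrm{Gap}(x)\le\max_is_i(x_i)+40\Psi(x)+12/z^2$. Together with (9), this proves Part II.

For softmax, Jensen's inequality gives
$$\beta\sum_ir_i\,d(x_i,q)=\sum_i\frac{\alpha_i}A\ln\frac1{\alpha_i}\le\ln\frac nA .$$
A good query has $A\ge B/2\ge n/(2\omega)$. For any other query the welfare loss is at most $1\le20\psi$. Thus $1-\mathcal V(x)\le\ln(2\omega)/\beta+20\Psi(x)$, and (9) proves Part III. ∎

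### B.3 Proof of Theorem 3

Apply Appendix B.1 to the modified system
$$\tilde F_i(b)=F_i(b)-2\gamma b_i,\qquad \tilde\nu_i=\nu_i+\gamma\|a_i\|^2,\qquad \kappa=\gamma L^2=\eta/k .$$
By Cauchy–Schwarz and (1),
$$\|\Delta\tilde F_i\|^2\le5\gamma\big(\|\Delta F_i\|^2/\gamma+\gamma\|\Delta b_i\|^2\big)\le-5\gamma\langle\Delta\tilde F,\Delta b\rangle .$$
So Lemma 1 applies with $C_0=7\kappa$, which gives the stated $\mu$. Fix an anchor $\sigma$ and put $\bar x=m$. Up to a constant,
$$h_i(y)=u_i(y,\sigma_{-i})+\gamma\|a_i(y)-b_i\|^2+\kappa|y-m_i|^2. \tag{10}$$

Fix a profile $x$. Write $a=(a_i(x_i))_i$ and $s_i=\bar h_i-h_i(x_i)\ge0$. A variance is half the mean squared distance between two independent copies, so $\int\|a_i(y)-b_i\|^2d\sigma_i(y)\le L^2\mathrm{Var}_i$. Since $\int h_i\,d\sigma_i=\bar h_i$, we obtain
$$u_i(\sigma)-u_i(x_i,\sigma_{-i})\ge s_i+\gamma\|a_i(x_i)-b_i\|^2+\kappa|x_i-m_i|^2-2\kappa\mathrm{Var}_i .$$
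Put $\Psi(x)=\max_i\|F_i(a)-F_i(b)\|^2/\gamma$. The form of the utilities and (1) give
$$\sum_i\big[u_i(\sigma_i,x_{-i})-u_i(x)\big]-\sum_i\big[u_i(\sigma)-u_i(x_i,\sigma_{-i})\big]=\langle F(a)-F(b),b-a\rangle\ge\Psi(x)-\gamma\|a-b\|^2 .$$
Combine the last two displays, average over the rounds, and use (2):
$$\frac1T\sum_{t\le T}\Big[\sum_is_i^{(t)}+\Psi(x^{(t)})\Big]+\eta\,\mathrm{Ch}_T(\bar x)\le\varepsilon_T+\frac{\eta M}2 .$$
This proves the churn bound.

Each of the last two terms of (10) lies in $[0,\eta]$. Hence $u_i(y,\sigma_{-i})-u_i(x_i,\sigma_{-i})\le s_i+2\eta$ for every $y$. Replacing $\sigma_{-i}$ by $x_{-i}$ changes this difference by at most
$$\|F_i(a)-F_i(b)\|\,L\sqrt k\le\Psi(x)+\eta/4 .$$
Thus $\mathrm{Gap}(x)\le\sum_is_i+\Psi(x)+3\eta$, which proves the second bound. ∎

### B.4 Proof of Theorem 2

The implication II ⇒ III is immediate.

**I ⇒ II, and the case $w''>0$.** Constants in this part depend only on $w$ and $\beta$. Let $\bar\Phi$ be the survival function of the logistic distribution and $\varphi$ its density, so that $|(\ln\varphi)'|\le1$. Apply $\bar\Phi$ to each score to obtain a *key* in $(0,1)$. Documents are then sorted by increasing key. The key of a document $y$ has density
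$$a(y)(q,\tau)=\frac{\varphi\big(\bar\Phi^{-1}(\tau)+\beta d(y,q)\big)}{\varphi\big(\bar\Phi^{-1}(\tau)\big)}\in[e^{-\beta},e^\beta].$$
As a map into $\mathcal H=L^2(P^*\otimes d\tau)$, $a$ is Lipschitz with $L=2\beta e^\beta/\sqrt k$.

Given $b\in K$ and $(q,\tau)$, take independent Bernoulli variables with means $\int_0^\tau b_j$, one for each player. Let $Z$ be their sum, and let $Z_{-i}$, $Z_{-ij}$ and $Z_{-ijl}$ omit the indicated players. With (8), the utilities have the form required by Theorem 3, where
$$F_i(b)(q,\tau)=\mathbb E\,w(Z_{-i}/n)/W_n .$$

To verify (1), we differentiate along the segment from $b$ to $b'$. Put
$$\Delta=b'-b,\qquad D_j(q,\tau)=\int_0^\tau\Delta_j,\qquad D=\sum_jD_j,\qquad \iota=\frac1{nW_n}=\Theta(n^{-2}).$$
Each $D_j$ vanishes at $\tau=0$ and $\tau=1$, and $\|D_j\|\le\|\Delta_j\|$. The function $F_i$ is multilinear in the Bernoulli means, so
$$\dot F_i=\sum_{j\ne i}c_{ij}D_j,\qquad c_{ij}=c_{ji}=\frac1{W_n}\mathbb E\Big[w\Big(\frac{Z_{-ij}+1}n\Big)-w\Big(\frac{Z_{-ij}}n\Big)\Big].$$
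For the same reason, at the current point of the segment,
$$\partial_\tau c_{ij}=\frac1{W_n}\sum_{l\ne i,j}b_l\,\mathbb E\Big[w\Big(\frac{Z_{-ijl}+2}n\Big)-2w\Big(\frac{Z_{-ijl}+1}n\Big)+w\Big(\frac{Z_{-ijl}}n\Big)\Big].$$
Omitting at most three players changes $Z$ by at most $3$. Since $w\in C^3$, Taylor's theorem gives, uniformly,
$$c_{ij}=\iota\big(\mathbb E\,w'(Z/n)+O(1/n)\big),\qquad \partial_\tau c_{ij}=\iota\big(\chi+O(1/n)\big),\qquad \chi=\Big(\frac1n\sum_lb_l\Big)\mathbb E\,w''(Z/n).$$
The leading terms are bounded and do not depend on $i$ or $j$. For convex $w$ we have $\chi\ge\chi_0:=e^{-\beta}\min w''\ge0$. Symmetry and integration by parts give
$$-\langle\dot F,\Delta\rangle=-\frac12\,\mathbb E_q\int_0^1\sum_{i\ne j}c_{ij}\,\partial_\tau(D_iD_j)\,d\tau=\frac12\,\mathbb E_q\int_0^1\sum_{i\ne j}(\partial_\tau c_{ij})D_iD_j\,d\tau .$$
Now use $\sum_{i\ne j}D_iD_j=D^2-\sum_jD_j^2$ for the leading terms, and $\frac1n(\sum_j|D_j|)^2\le\sum_jD_j^2$ for the error terms. For some constant $C$,
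$$-\langle\dot F,\Delta\rangle\ge\iota\Big(\frac{\chi_0}2\|D\|^2-C\|\Delta\|^2\Big),\qquad \|\dot F_i\|^2\le C\iota^2\big(\|D\|^2+\|\Delta\|^2\big). \tag{11}$$
The right sides are constant along the segment, so the same bounds hold with $\Delta F$ in place of $\dot F$. Hence (1) holds with $\gamma=R\iota$ whenever
$$\frac CR\big(\|D\|^2+\|\Delta\|^2\big)\le\frac{\chi_0}2\|D\|^2+(R-C)\|\Delta\|^2 .$$
If $\chi_0>0$, a constant $R$ suffices. If $\chi_0=0$, then $R=O(\sqrt n)$ suffices, because $\|D\|^2\le n\|\Delta\|^2$. Theorem 3 now applies with $\eta=O(R/n^2)$ and $\mu=O(Rk\phi/\theta)$. This proves II and the additional claims for $w''>0$.

**III ⇒ I.** Suppose that $w$ is not convex. Rescale it so that $\int_0^1w=1$, which gives $W_n=n+O(1)$. Choose an interval $[p_1,p_2]$ on which $w''<0$. Let $\check w$ equal the chord of $w$ on this interval and equal $w$ elsewhere. Then $\check w$ is continuous and strictly decreasing, and $\alpha:=1-\int_0^1\check w>0$.

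Take $k=1$, the single query $0$, $\theta=w(0)$ and $\delta=\alpha/(16\theta)$. Draw the initial documents uniformly from $[1-\delta,1]$. Then $n$ times the cost of a document $y$ is within $2\theta\delta$ of $\theta(1-y)^2$. Define a continuous, strictly increasing function $y:[0,1]\to[0,1]$ by
$$\theta(1-y(p))^2=\check w(p)-w(1).$$

Consider the following random profile. Draw a common $U$ uniformly from $[p_1,p_2]$, and independent $U_i$ uniformly from $[0,1]$. Publisher $i$ plays $y(U)$ if $U_i\in[p_1,p_2]$, and $y(U_i)$ otherwise. Each $x_i$ has the same law as $y(U_i)$. By symmetry her expected exposure is $1/n$, so
$$n\,\mathbb Eu_i(x)\ge1-\Big(\int_0^1\check w-w(1)\Big)-2\theta\delta=w(1)+\alpha-2\theta\delta. \tag{12}$$

Now let her deviate to a fixed document $y'$. Given $U$ and $\xi_i$, the number of documents above hers is binomial, with $n-1$ trials and some success probability $\pi$. So $n$ times her expected exposure is $\mathbb Ew(\pi)+O(n^{-1/2})$. For $j\neq i$, put $\pi_0=\Pr(x_j<y'\mid U)$. Then
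$$\mathbb E|\pi-\pi_0|\le\sup_{y'}\Pr\big(|\xi_i-\xi_j|\ge\beta|x_j^2-y'^2|\big)=:\epsilon(\beta).$$
The law of $x_j$ is atomless and does not depend on $n$, so $\epsilon(\beta)\to0$ as $\beta\to\infty$.

Suppose that $y'=y(p)$. If $p\notin[p_1,p_2]$, then $\pi_0=p$. Otherwise $\pi_0=p_2$ when $U<p$, and $\pi_0=p_1$ when $U\ge p$. In both cases $\mathbb Ew(\pi_0)=\check w(p)$, so
$$\mathbb Ew(\pi_0)-\theta(1-y')^2=w(1).$$
The remaining deviations have $y'<y(0)$ and $\pi_0=0$, and for them the left side is at most $w(1)$. Therefore, uniformly in $y'$,
$$n\,\mathbb Eu_i(y',x_{-i})\le w(1)+2\theta\delta+\|w'\|_\infty\,\epsilon(\beta)+O(n^{-1/2}).$$
For a large fixed $\beta$ and all large $n$, this is smaller than the right side of (12).

Draw the rounds independently from this distribution. Almost surely, the empirical distributions converge weakly to it. The utilities are uniformly continuous, so the resulting sequence is a no-regret dynamics. Its limiting churn around any $\bar x$ is at least $n\operatorname{Var}(y(U_1))=\Omega(n)$. This holds for every draw of the initial documents, so III fails. ∎

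### B.5 Proof of Corollary 1

Take $\mathcal H=\mathbb R^k$, $a_i(y)=y$, $\nu_i=0$ and $v_{ie}=-\pi_{ie}$. For each resource $e$, define $Z$ and $Z_{-i}$ as in Appendix B.4, from Bernoulli variables with means $b_{je}$. Then $F_{ie}(b)=-\mathbb E\,c_e((1+Z_{-i})/n)$. Along a segment with direction $\Delta$,
$$\dot F_{ie}=-\frac1n\sum_{j\ne i}\big(\mathbb E\,c_e'(Z/n)+O(1/n)\big)\Delta_{je}.$$
This gives (11) with $D_j=\Delta_j$, $\iota=1/n$ and $\chi_0=\min_e\min c_e'>0$. So (1) holds with $\gamma=O(1/n)$, and Theorem 3 applies with $\mu=O(k\phi)$.

Let $\hat x_i$ be a point of $X_i$ nearest to $\bar x_i$. Every other point $y\in X_i$ has $d(y,\bar x_i)\ge1/(4k)$. The number of players who deviate from $\hat x$ in an average round is therefore at most $4k\,\mathrm{Ch}_T(\bar x)$. ∎

### B.6 Proof of Proposition 1

Let the query be $0$, so that a document $y$ has weight $\max\{1-8y,1/2\}$. Draw the initial documents uniformly from $[\frac12,\frac12+\frac1\phi]$. Say that a publisher *enters* if she plays $0$, and *stays* if she plays her initial document. When $j$ others enter and the rest stay, entering raises her exposure by
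$$R_j=\frac2{n+j+1}-\frac1{n+j}.$$
Fix $j=\lceil\phi/40\rceil\le n/2$, and set $\lambda_i=\lambda=4R_j$. For $n\ge16$, direct calculation gives $2\le n\lambda\le4$ and
$$\frac{R_{j-1}}{R_j}=1+\frac{n+j-3}{(n+j-1)^2}\ge1+\frac1{2n}.$$

Suppose that at most $j$ others enter and the rest stay. Their total weight $W$ lies in $[1,3n/4]$. On $[1/16,1]$ a publisher's weight is constant, so staying is her best choice there. On $[0,1/16]$ the derivative of her utility is at most
$$-\frac{8W}{(1+W)^2}+2\lambda\le-\frac8{W+3}+\frac8n\le0 .$$
So she has a best response that is either entering or staying.

Every publisher's cost of entering is at least $\lambda/4=R_j$. Call publisher $i$ *eligible* if $x_0^i\le\frac12+\frac1{10n}$. Her cost is then at most $R_j(1+\frac1{5n})^2\le R_{j-1}$. Hence every profile in which exactly $j$ eligible publishers enter, and all others stay, is a Nash equilibrium.

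The number of eligible publishers is binomial with mean $\phi/10$. It is at least $2j$ with probability bounded below by an absolute constant. Indeed, if $\phi\le40$, then $j=1$ and the mean is at least $1/5$. If $\phi>40$, then $2j$ is at most the integer part of the mean, and hence at most a median.

On this event, alternate between two equilibria with disjoint sets of entrants. All regrets are non-positive. Each of $2j$ publishers alternates between two points at distance at least $1/2$, and so contributes at least $1/16$ to the churn around any profile. Thus $\mathrm{Ch}(G)\ge j/8\ge\phi/320$ on this event. ∎

### B.7 Proof of Proposition 2

**Part I.** Write $\lambda=1/(n\delta^2)$, and let $x^*$ be a pure equilibrium. Every $j$ has $x^*_j\le x_0^j\le1-\delta$, since otherwise returning to $x_0^j$ would lower her cost without lowering her exposure.

Fix $i$ and put $\varrho(y)=r_i(y,x^*_{-i};0)$. Order preservation gives $\varrho(1-\delta)\le1/n$, and $\varrho(1)\ge0$. By concavity, every chord of $\varrho$ within $[0,1-\delta]$ has slope at least $-1/(n\delta)$. Publisher $i$ does not gain by returning to $x_0^i$, so
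$$\lambda(x_0^i-x_i^*)^2\le\varrho(x_i^*)-\varrho(x_0^i)\le\frac{x_0^i-x_i^*}{n\delta}.$$
Hence $x_i^*\ge x_0^i-\delta\ge1-3\delta$, and $\mathcal V(x^*)\le1-(1-3\delta)^2\le6\delta$.

Now take a PRF with a concave activation. Madmon et al. (2025) show that the game has a pure equilibrium $x^*$, and that each $r_i$ is concave in $x_i$ and convex in $x_{-i}$. The rest is the standard argument for socially concave games. Since the exposures sum to one, the function
$$\Xi(x)=\sum_i\big[u_i(x_i^*,x_{-i})-u_i(x)\big]$$
is $2\lambda$-strongly convex. It satisfies $\Xi(x^*)=0$ and $\partial_j\Xi(x^*)=-\partial_ju_j(x^*)$. The equilibrium conditions therefore give $\Xi(x)\ge\lambda|x-x^*|^2$. The average of $\Xi$ over the first $T$ rounds is at most $\varepsilon_T$, so $\mathrm{Ch}_T(x^*)\to0$. By continuity, the average welfare tends to $\mathcal V(x^*)\le6\delta$.

**Part II.** Apply Theorem 1 with $p=1$, $\Lambda=\delta^{-2}$, $\phi=1/\delta$ and $\ell^2=\beta$. Then $\omega\le4/\delta^2$, so $\ln(2\omega)/\beta\le\delta$ and $\mu\le40\beta/\delta^3$. Since $M\le n$, we have $10\eta M\le10\beta\omega^2/n\le\delta$ for large $n$. Parts I and III of the theorem give the two claims. ∎
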